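# Optimal weak covering and quantization of high-dimensional cubes by two-level designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider covering a fixed proportion $1-\gamma\in(0,1)$ of the cube $[-1,1]^d$ by $n$ equal balls, and quantizing the cube by $n$ points. Let $d,n\to\infty$ with $\limsup d^{-1}\log n<R_c=0.499\ldots$, which allows any growth of $n$ up to $2^{0.72d}$. In this range we find the smallest squared radius and the smallest mean square quantization error over all designs, with error $o(1)$. At this accuracy, changing $n$ by any fixed factor changes the answer.

Both optima are attained, to the same accuracy, by random vertices of a smaller cube of explicit size. For $n=2^k$ they are attained by almost all regular fractional factorial designs on these vertices, and by every minimum aberration design provided that $d^l\ll n\ll d^{l+1}$ for an integer $l\ge1$. Conversely, if $n$ grows exponentially within our range, all but $o(n)$ points of any optimal design lie at distance $o(1)$ from these vertices. The constant $R_c$ is sharp: at rates strictly between $R_c$ and $\log2$, every two-level design misses both optima by an amount of order $d$.

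**Keywords:** covering, quantization, space-filling, minimum aberration, high dimension

## 1 Introduction

This paper gives an asymptotic solution of the covering problem studied by Zhigljavsky and Noonan [26], for numbers of balls ranging from slowly growing to exponentially large. We first fix notation, state the problem and discuss earlier work. We then describe three schemes for placing the centres. The results and the plan of the paper close the section.

### 1.1 Main notation

- $\mathcal C_d(\delta)=[-\delta,\delta]^d$ and $\mathcal C_d=\mathcal C_d(1)$;
- $X$: a uniform random vector in $\mathcal C_d$;
- $\mathbb Z_n=\{Z_1,\dots,Z_n\}\subset\mathcal C_d$: a design, with repetitions allowed;
- $\phi,\Phi$: the standard normal density and c.d.f.;
- $\gamma_E$: Euler's constant;
- $\mathrm E f$, $\operatorname{var}f$, $\operatorname{cov}(f,g)$, for functions of a scalar $x$: moments for $x$ uniform on $[0,1]$;
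- $c,C$: positive constants, independent of $d$ and of the design, which may change from line to line.

### 1.2 Main problem of interest

The proportion of the cube covered by balls of radius $r$ and the quantization error are
$$
C_d(\mathbb Z_n,r)=\mathbb P\{\min_j\|X-Z_j\|\le r\},\qquad \theta(\mathbb Z_n)=\mathbb E\min_j\|X-Z_j\|^2 .
$$
Fix $\gamma\in(0,1)$ and let $r_\gamma(\mathbb Z_n)$ be the smallest $r$ with $C_d(\mathbb Z_n,r)\ge1-\gamma$. We want the minima $r_\gamma^*$ and $\theta^*$ of these criteria over all $n$-point designs, and the designs that attain them. Centres outside $\mathcal C_d$ do not help, since projecting them onto the cube reduces all distances.

The numerical study [26] led to three observations.

- Good designs lie well inside the cube. This was called the $\delta$-effect.
- The best scheme tried was a minimum aberration fraction of the vertices of a smaller cube.
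- Covering and quantization favour nearly the same designs.

The half fraction was analysed in [18]. Pronzato and Zhigljavsky [20] recently supported designs on the vertices of a small cube by means of a spherically symmetric approximation and numerical comparisons. These papers do not prove optimality among all designs in high dimension.

When $d^{-1}\log n$ has a positive limit, the terms of order $d$ in $\theta^*$ and $(r_\gamma^*)^2$ are given by Shannon's distortion-rate function [3]. Its optimal reproduction law is known to be discrete [8, 21]. The general theory of Kostina and Verdú [12] gives the term of order $\sqrt d$, with a remainder $O(\log d)$, and Tan [25] has identified the logarithmic term for discrete sources.

A remainder $O(\log d)$ leaves $n$ undetermined up to a power of $d$. Even a remainder $O(1)$ cannot tell whether half of the points of a design are wasted. To reach $o(1)$ one must control the overlaps of the balls in an arbitrary design. The study of such overlaps goes back to Erdős, Few and Rogers [7]. Hoehner and Kur [10] used Šidák's inequality to obtain the sharp answer for $e^{o(\sqrt d)}$ antipodal pairs of caps on a sphere. For the cube, the balls also cover unequal volumes, so the best positions of the centres have to be found at the same time.

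### 1.3 Two-level schemes

A design is *two-level* if it consists of vertices of one cube $\mathcal C_d(\delta)$. Vectors $g_1,\dots,g_d\in\mathbb F_2^k$ define a *regular fraction* with $n=2^k$ points
$$
Z_u=\delta\big((-1)^{\langle u,g_1\rangle},\dots,(-1)^{\langle u,g_d\rangle}\big),\qquad u\in\mathbb F_2^k .
$$
A *word* is a nonempty set of indices whose vectors $g_i$ sum to zero. Let $N_j$ be the number of words of length $j$. A fraction has *minimum aberration* [9] if $(N_1,N_2,\dots)$ is lexicographically smallest among all choices of the $g_i$ that span $\mathbb F_2^k$.

**Scheme A.** *The points are independent uniform random vertices of $\mathcal C_d(\delta)$.*

**Scheme B.** *The points form a regular fraction with independent uniform $g_1,\dots,g_d$.*

**Scheme C.** *The points form a minimum aberration fraction.*

Scheme C is Scheme 3 of [26], and Scheme A is the limit $\alpha\to0$ of Scheme 4 there.

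### 1.4 Main results and structure of the paper

For $a>0$ define
$$
\psi(x)=\log\cosh ax,\qquad h(x)=ax\tanh ax-\psi(x),\qquad \delta=\mathrm E[x\tanh ax],\qquad \beta=\frac a{2\delta},
$$
$$
R=\mathrm Eh,\qquad V=a^2\,\mathrm E[x^2\operatorname{sech}^2ax],\qquad \zeta(x)=x^2-\psi(x)/\beta,\qquad \sigma^2=\operatorname{var}\zeta .
$$
The function $R(a)$ increases from $0$ to $\log2$, and the derivative of $\delta^2$ with respect to $R$ is $1/\beta$. We show in Appendix A that
$$
F(a)=\log \mathrm E[\operatorname{sech}ax]+a\delta/2
$$
has exactly one positive zero $a_c$. Put $R_c=R(a_c)$. Numerically, $a_c\simeq4.237$ and $R_c\simeq0.4993$.

Our main assumption is
$$
d\to\infty,\qquad n\to\infty,\qquad \limsup d^{-1}\log n<R_c. \tag{1}
$$
Under (1), all the quantities above are evaluated at a solution $a\in(0,a_c)$ of
$$
\log n=dR+\tfrac12\log(2\pi dV)+s_0,\qquad s_0=\frac{\operatorname{var}h}{2V}-\gamma_E . \tag{2}
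$$
A solution exists for large $d$ by continuity. Put $q=\Phi^{-1}(1-\gamma)$ and
$$
m_\gamma=\frac{q\operatorname{cov}(\psi,\zeta)}{a\sigma},\qquad 
B=\frac{\mathrm E(\zeta-\mathrm E\zeta)^3}{6\sigma^2}+\frac{\operatorname{cov}(h,\zeta)^2}{2\beta V\sigma^2}.
$$

**Theorem 1.** *Under (1), for fixed $\gamma\in(0,1)$,*
$$
\theta^*=d\left(\tfrac13-\delta^2\right)+o(1), \tag{3}
$$
$$
(r_\gamma^*)^2=d\left(\tfrac13-\delta^2\right)+q\sigma\sqrt d+(q^2-1)B-m_\gamma^2+o(1). \tag{4}
$$

Call a sequence of designs *efficient* for quantization if $\theta(\mathbb Z_n)=\theta^*+o(1)$, and for covering if $r_\gamma(\mathbb Z_n)^2=(r^*_\gamma)^2+o(1)$. Set $m=0$ for quantization, $m=m_\gamma$ for covering, and
$$
\delta_*=\delta+m/\sqrt d .
$$

**Theorem 2.** *Assume (1), fix either criterion, and use the cube $\mathcal C_d(\delta_*)$.*

*(i) Scheme A is efficient in probability. So is Scheme B when $n=2^k$.*

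*(ii) If $n=2^k$, $n/d^l\to\infty$ and $n/d^{l+1}\to0$ for a fixed integer $l\ge1$, then every sequence of minimum aberration designs is efficient.*

Multiplying $n$ by $1+\varepsilon$ lowers the right-hand sides of (3) and (4) by $\beta^{-1}\log(1+\varepsilon)+o(1)$, and $\beta$ is bounded. So under (1), for any $\varepsilon>0$, Scheme A with $(1+\varepsilon)n$ points beats every $n$-point design with probability tending to one.

**Theorem 3 ($\delta$-effect).** *Assume (1) and let $\mathbb Z_n$ be efficient for either criterion. After deleting $o(n)$ points, we have uniformly over the remaining points $Z=(z_1,\dots,z_d)$*
$$
\|Z\|-\delta_*\sqrt d\to0,\qquad \sum_i(z_i^2-\delta_*^2)^2\to0 .
$$
*If also $\liminf d^{-1}\log n>0$, the Euclidean distance from these points to the set of vertices of $\mathcal C_d(\delta_*)$ tends to zero.*

**Theorem 4.** *If $d^{-1}\log n$ tends to a limit in $(R_c,\log2)$, there is $c>0$ such that, for large $d$, every two-level design satisfies $\theta(\mathbb Z_n)\ge\theta^*+cd$ and $r_\gamma(\mathbb Z_n)^2\ge(r_\gamma^*)^2+cd$.*

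As an illustration, take $d=50$, $n=128$ and $\gamma=0.1$. Dropping the remainders in (3) and (4) gives $\delta\simeq0.21$, $\theta^*\simeq14.38$ and $r_\gamma^*\simeq4.09$. The simulations of [26] for the minimum aberration design give $\theta\simeq14.40$ and $r_\gamma\simeq4.11$.

We do not obtain rates for the $o(1)$ terms. We also leave open the efficiency of Scheme C when $n\asymp d^l$ or when $n$ is superpolynomial.

Section 2 puts both criteria in a common form and studies one ball. Section 3 bounds the performance of an arbitrary design; overlaps are controlled through the coordinates of $X$ that are close to zero. Section 4 treats Schemes A–C, and Section 5 completes the proofs. Appendix A concerns the critical rate, and Appendix B contains three auxiliary lemmas.

## 2 Volume of intersection of the cube and one ball

In Sections 2–4 we assume (1) and (2). By passing to subsequences we may suppose that $a\to a_0\in[0,a_c)$.

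The quantities $\beta$, $\sigma$, $\delta/a$, $R/a^2$ and $V/a^2$ are smooth positive functions of $a^2$ on $[0,a_c^2]$. With $L=dR$, it follows that
$$
L\asymp da^2\asymp dV\to\infty,\qquad ne^{-L}=e^{s_0}\sqrt{2\pi dV}\asymp\sqrt L .
$$

### 2.1 A common form of the two criteria

Write $X_i=\xi_iA_i$, with independent uniform signs $\xi_i$ and $A_i$ uniform on $[0,1]$. Define
$$
U=\sum_i(\zeta(A_i)-\mathrm E\zeta),\qquad T=\frac{\sum_i(h(A_i)-R)}{\sqrt{dV}},\qquad \Psi=\frac{\sum_i(\psi(A_i)-\mathrm E\psi)}{a\sqrt d},
$$
$$
S_Z=2\beta\langle X,Z\rangle-\sum_i\psi(A_i)-\beta(\|Z\|^2-d\delta^2)-L,\qquad M=\max_{Z\in\mathbb Z_n}S_Z .
$$
Let $\theta_0=d(\frac13-\delta^2)$. Since $R=2\beta\delta^2-\mathrm E\psi$, we have
$$
\|X-Z\|^2=\theta_0+U-S_Z/\beta .
$$
The vector $(U/(\sigma\sqrt d),T,\Psi)$ has a centred normal limit, which may be degenerate.

For each criterion we define a measure $\mathbb M$ on pairs $(A,s)$, $s\in\mathbb R$, and a limiting expectation $\mathbb E_0$ for functions of $(T,\Psi)$.

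- *Quantization.* $\mathbb M$ is the product of the law of $A$ and Lebesgue measure. $\mathbb E_0$ refers to the normal limit.
- *Covering.* Let $r^2=\theta_0+u$ with $u=q\sigma\sqrt d+O(1)$. Then $\mathbb M$ is the law of $(A,\beta(U-u))$ multiplied by $\beta\sigma\sqrt d/\phi(q)$. $\mathbb E_0$ refers to the normal limit conditioned on its first coordinate being $q$.

Under $\mathbb E_0$ all parameters are replaced by their limits. In both cases $\mathbb E_0\Psi=\lim m$. Put
$$
G(\mathbb Z_n)=\int\big[\mathbb P(M\ge s\mid A)-1_{\{s\le0\}}\big]\,d\mathbb M .
$$
In the two cases, respectively,
$$
\theta(\mathbb Z_n)=\theta_0-\frac{G(\mathbb Z_n)}\beta,\qquad 
C_d(\mathbb Z_n,r)=\mathbb P(U\le u)+\frac{\phi(q)}{\sigma\sqrt d}\,\frac{G(\mathbb Z_n)}\beta . \tag{5}
$$
So we have to maximize $G$. Define
$$
\Lambda_y=\exp\{s_0-T^2/2+2\beta y\Psi-\beta y^2\},\qquad G_*=\gamma_E+\mathbb E_0\log\Lambda_m .
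$$
The formulas for conditional normal moments give
$$
G_*=0\ \text{ for quantization},\qquad G_*=\lim\Big[\beta m^2-(q^2-1)\frac{\operatorname{cov}(h,\zeta)^2}{2V\sigma^2}\Big]\ \text{ for covering}. \tag{6}
$$

Let $\Omega$ be the event that $|T|,|\Psi|\le\varepsilon_0\sqrt L$ and $\|A\|^2\ge d/4$, where $\varepsilon_0$ is a small constant. By Hoeffding's inequality, $\mathbb P(\Omega^c)\le Ce^{-cd}$. Since $|M|\le Cd$, the complement contributes $o(1)$ to $G$, and we discard it.

For $Z\in\mathcal C_d$ we use the notation
$$
e_i=z_i^2-\delta^2,\quad D(Z)=\sum_ie_i^2,\quad y(Z)=\frac{\sum_ie_i}{2\delta\sqrt d},\quad \Delta(Z)=\sum_i\Big(z_i^2-\frac{\|Z\|^2}d\Big)^2 .
$$

### 2.2 Two changes of measure

Fix $Z$ and $A$. The numbers $b_i=2\beta z_iA_i$ are uniformly bounded. Put
$$
w_Z=\mathbb E[e^{S_Z+L}\mid A]=\prod_i\frac{\cosh b_i}{\cosh aA_i}\,e^{-\beta e_i}.
$$
Tilt the law of the signs by $e^{S_Z+L}/w_Z$ and call the result $\widetilde{\mathbb P}$. The signs stay independent and have means $\tanh b_i$. Under $\widetilde{\mathbb P}$, let $\mu_Z$ be the mean of $S_Z$; its variance is $\tau_Z^2=\sum b_i^2\operatorname{sech}^2b_i$. We have
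$$
\mathbb E[f(S_Z)\mid A]=w_Ze^{-L}\,\widetilde{\mathbb E}[f(S_Z)e^{-S_Z}]. \tag{7}
$$

For uniformly bounded independent summands with total variance $\tau^2$, the nonuniform Berry–Esseen inequality [19, Ch. V] bounds the error of the normal approximation at the standardized point $t$ by $C\tau^{-1}(1+|t|)^{-3}$. Hence
$$
\widetilde{\mathbb P}(s\le S_Z\le s+1)\le \frac C{1+\tau_Z+|s-\mu_Z|};
$$
for $\tau_Z<1$ use Chebyshev's inequality instead. Summing over unit intervals in (7),
$$
n\,\mathbb P(S_Z\ge s\mid A)\le Cw_Ze^{-s}\frac{\sqrt L}{1+\tau_Z+|s-\mu_Z|}. \tag{8}
$$
The inequality $\log\cosh t\ge\frac12t\tanh t$ gives $\mathrm E\psi\ge\beta\delta^2$. Therefore $\mu_Z\le C\tau_Z^2+a\sqrt d\,|\Psi|-L$. On $\Omega$, either $\tau_Z^2\ge cL$ or $\mu_Z\le-3L/4$. So for every $Z\in\mathcal C_d$,
$$
n\,\mathbb P(S_Z\ge s\mid A)\le Cw_Ze^{-s}\qquad(s\ge-L/2). \tag{9}
$$

Next we tilt the law of $A$. With the function $\Gamma$ of Appendix A, Lemma 1 gives
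$$
\mathbb Ew_Z=\exp\sum_i\Gamma(z_i^2)\le e^{-cD(Z)}. \tag{10}
$$
Let $\mathbb P_Z$ and $\mathbb M_Z$ be the law of $A$ and the measure $\mathbb M$, each multiplied by $w_Z/\mathbb Ew_Z$. Under $\mathbb P_Z$ the $A_i$ are independent, with densities bounded above and below.

If $Y=\sum f_i(A_i)$ has centred terms under $\mathbb P_Z$, then for every unit interval $I$
$$
\int_{s\in I}|Y|^j\,d\mathbb M_Z\le C\,\mathbb E_Z|Y|^j\qquad(j=0,2,4). \tag{11}
$$
For quantization this is immediate. For covering, split the indices into two halves and write $Y=Y_1+Y_2$ accordingly. Given the coordinates in one half, the event $s\in I$ has probability at most $C/\sqrt d$, by the Berry–Esseen inequality for the other half. Since $\mathbb E_Z|Y_i|^j\le\mathbb E_Z|Y|^j$, (11) follows. The choice $Z=(\delta,\dots,\delta)$ gives (11) for $\mathbb M$ itself.

### 2.3 Regular centres

Fix large numbers $s_1,D_0,y_0$. We call $\{|s|\le s_1\}$ *the strip*, and we call $Z$ *regular* if $D(Z)\le D_0$ and $|y(Z)|\le y_0$. Constants in error terms may now depend on these numbers.

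Suppose first only that $D(Z)\le D_0$, and write $y=y(Z)$. The density of $A_i$ under $\mathbb P_Z$ is
$$
1+e_i(\beta/\delta)(x\tanh ax-\delta)+O(e_i^2).
$$
So for bounded $f$,
$$
\mathbb E_Z\,d^{-1/2}\sum_i(f(A_i)-\mathrm Ef)=2\beta y\operatorname{cov}(f,x\tanh ax)+O(d^{-1/2}). \tag{12}
$$
As $2\delta|y|\le\sqrt{D_0}$, this gives $\mathbb E_ZT^2=O(1)$. Further,
$$
\mu_Z-\sqrt{dV}\,T=\sum_i\big[b_i\tanh b_i-aA_i\tanh aA_i-\beta e_i\big].
$$
Each term is a smooth function of $z_i^2$ vanishing at $\delta^2$. Its derivative there has mean $V/(2\delta^2)$ for uniform $A_i$. With $\chi=\sqrt V/\delta\asymp1$, we obtain
$$
\mathbb E_Z\big[\mu_Z-\sqrt{dV}(T+\chi y)\big]^2=O(1). \tag{13}
$$

If $|y|>y_0$, then by (11) and (13) the part of the strip where $|\mu_Z|<\frac12\chi y_0\sqrt{dV}$ has $\mathbb M_Z$-measure $O(y_0^{-2})$. Use (9) on that part and (8) on the rest. When $D(Z)>D_0$, use (9)–(11). For every $Z$ that is not regular, this gives
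$$
\int_{\rm strip}n\,\mathbb P(S_Z\ge s\mid A)\,d\mathbb M\le C(s_1)e^{-cD_0}+C(s_1,D_0)/y_0. \tag{14}
$$

Now let $Z$ be regular. Then $\|2\beta Z\|^2=da^2+O(\sqrt L)$, $\sum z_i^4=O(L)$ and $\sum z_i^2|e_i|=O(\sqrt L)$. Put $Q(\eta)=\sum_ib_i^21_{\{A_i\le\eta\}}$. The same expansions show that, under $\mathbb P_Z$,

- $\tau_Z^2$ has mean $dV+O(\sqrt L)$ and variance $O(L)$;
- $Q(\eta)$ has mean $\frac13\eta^3(da^2+O(\sqrt L))$ and variance $O(\eta^5L)$.

Fix $K>0$ and define $\eta_d\to0$ by $da^2\eta_d^3=3K$. For a sequence $\varepsilon_d\to0$, call the pair $(Z,A)$ *typical* if the three differences
$$
\frac{\mu_Z}{\sqrt{dV}}-T-\chi y,\qquad \frac{\tau_Z^2}{dV}-1,\qquad Q(\eta_d)-K
$$
are at most $\varepsilon_d$ in absolute value, and $Q(1/j)\ge da^2/(6j^3)$ for all integers $1\le j\le1/\varepsilon_d$. We let $\varepsilon_d$ decrease slowly enough. Then, by (11) and Chebyshev's inequality, the atypical part of the strip has $\mathbb M_Z$-measure $o(1)$, uniformly in regular $Z$.

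### 2.4 Sharp approximation for a regular centre

Split $S_Z=S_Z'+S_Z''$, where $S_Z''=\sum_{A_i\le\eta_d}b_i\xi_i$. Put
$$
\lambda_Z=w_Z\exp\{s_0-(T+\chi y)^2/2\}\le Cw_Z .
$$
For $|tb_i|\le1$ we have
$$
|\widetilde{\mathbb E}e^{\mathrm itb_i\xi_i}|^2=1-\operatorname{sech}^2b_i\,\sin^2tb_i\le e^{-ct^2b_i^2}.
$$
For typical pairs, the lower bounds on $Q(1/j)$ therefore verify the hypothesis of Lemma 2, both for $S_Z$ and for $S_Z'$. Removing $S_Z''$ changes the tilted mean and variance by $O(K)$ and multiplies $w_Z$ by $e^{-K/2+o(1)}$.

Let $f$ be bounded, piecewise continuous and zero on a left half-line. By (7) and Lemma 2,
$$
\begin{aligned}
n\,\mathbb E[f(S_Z)\mid A]&=\lambda_Z\int f(v)e^{-v}dv+o(w_Z),\\
n\,\mathbb E[f(S_Z')\mid A]&=e^{-K/2}\lambda_Z\int f(v)e^{-v}dv+o(w_Z).
\end{aligned} \tag{15}
$$
This is uniform over typical pairs and over bounded translates of $f$. The right tails are controlled by the argument for (8), which also gives
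$$
n\,\mathbb P(S_Z'\ge v\mid A)\le Cw_Ze^{-K/2-v}\qquad(v\in\mathbb R) \tag{16}
$$
for large $d$, with $C$ independent of $K$.

We also need the average of $\lambda_Z$. For bounded continuous $f\ge0$, uniformly in regular $Z$,
$$
\int_{\rm strip}\lambda_Zf(s,T,\Psi)\,d\mathbb M\le e^{-c\Delta(Z)}\int_{-s_1}^{s_1}\mathbb E_0[\Lambda_yf]\,ds+o(1), \tag{17}
$$
where $c$ is the constant of Lemma 1.

To prove (17), we may assume that $y$ converges. Put
$$
\Xi=d^{-1/2}\sum_i(A_i\tanh aA_i-\delta)=\Psi+\frac{\chi}{2\beta}T,\qquad \operatorname{var}\Xi=\frac13-\delta^2-\frac V{a^2}.
$$
By (12), the normal limit of $(U/(\sigma\sqrt d),T,\Psi)$ under $\mathbb P_Z$ is the original limit tilted by
$$
\exp\{2\beta y\Xi-2\beta^2y^2\operatorname{var}\Xi\}. \tag{18}
$$
Hence, on the strip, the image of $\mathbb M_Z$ under $(s,T,\Psi)$ converges weakly to $ds\otimes\mathbb E_0$ multiplied by (18).

For covering, this step uses Lemma 2. Its hypothesis holds because $\zeta(x)$ has a density for every $a\in[0,a_c]$ and the densities of the $A_i$ are bounded below. Consequently each factor of the joint characteristic function has modulus at most $\exp(-ct^2+C/d)$ for bounded $t$.

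Apply Lemma 1(ii) with $v_0=\|Z\|^2/d=\delta^2+2\delta y/\sqrt d$, and then (22):
$$
\log\mathbb Ew_Z\le d\,\Gamma(v_0)-c\Delta(Z)=\big[2\beta^2(\tfrac13-\delta^2)-\beta\big]y^2-c\Delta(Z)+o(1).
$$
The product of the exponential of this bound, the factor (18) and $\lambda_Z/w_Z$ is $e^{-c\Delta(Z)+o(1)}\Lambda_y$. This proves (17).

## 3 Covering the cube by $n$ arbitrary balls

Put $\mathcal E(Z)=\Delta(Z)+(y(Z)-m)^2$.

**Proposition 1.** *There is $c>0$ such that, uniformly over all designs,*
$$
G(\mathbb Z_n)\le G_*-\frac1n\sum_{Z\in\mathbb Z_n}\big(1-e^{-c\mathcal E(Z)}\big)+o(1).
$$

### 3.1 Unavoidable overlap

Fix $(A,s)$ in the strip. Let $\mathcal Z$ consist of the regular points of the design for which $(Z,A)$ is typical. Put
$$
\lambda=\frac1n\sum_{Z\in\mathcal Z}\lambda_Z,\qquad \bar w=\frac1n\sum_{Z\in\mathbb Z_n}w_Z .
$$
We claim that, uniformly in the design and in $(A,s)$,
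$$
\mathbb P\Big(\max_{Z\in\mathcal Z}S_Z\ge s\,\Big|\,A\Big)\le1-\exp(-\lambda e^{-s})+(\varepsilon(K)+o(1))(1+\bar w), \tag{19}
$$
where $\varepsilon(K)$ denotes a quantity tending to zero as $K\to\infty$. All probabilities in the proof are conditional on $A$.

Fix large numbers $H$ and $H'$, and let
$$
\mathcal R=\{Z\in\mathcal Z:\ s-H\le S_Z'\le s-K/4\}.
$$
We exclude three events, using (16) and the independence of $S_Z'$ and $S_Z''$.

1. Some $Z\in\mathcal Z$ has $S_Z'>s-K/4$. This has probability at most $C\bar we^{-s-K/4}$.
2. Some $Z\in\mathcal Z$ has $S_Z'<s-H$ and $S_Z\ge s$. Then $S_Z''>H$, so the probability is at most $C\bar we^{-s}\max_Z\mathbb E[e^{S_Z''};S_Z''>H]\le C\bar we^{2K-s-H}$.
3. The set $\mathcal R$ has more than $H'$ points. This has probability at most $C\bar we^{H-s}/H'$.

Condition further on the signs with $A_i>\eta_d$. This fixes all $S_Z'$ and the set $\mathcal R$. Suppose $|\mathcal R|\le H'$. The vector $(S_Z'')_{Z\in\mathcal R}$ is a sum of independent centred vectors with entries $O(\eta_d)$, and its components have variances $K+o(1)$. By the multivariate CLT, its distribution function differs by $o(1)$ from that of a normal vector with variances $K$. This is uniform, because the dimension is bounded and the covariance matrices lie in a compact set.

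The standardized thresholds $t_Z=(s-S_Z')/\sqrt K$ are at least $\sqrt K/4$. By Lemma 3, the conditional probability that $S_Z<s$ for all $Z\in\mathcal R$ is at least
$$
\exp\Big\{-(1+\varepsilon(K))\sum_{Z\in\mathcal R}\Phi(-t_Z)\Big\}-o(1).
$$
By (15), the expectation of the sum is at most
$$
\lambda e^{-K/2}\int_{\mathbb R}\Phi\Big(\frac{v-s}{\sqrt K}\Big)e^{-v}dv+o(\bar w)=\lambda e^{-s}+o(\bar w).
$$
Apply Jensen's inequality and recall that $\lambda\le C\bar w$. Choosing $H$, and then $H'$, large in terms of $K$ proves (19).

### 3.2 Proof of Proposition 1

The region $s<-s_1$ makes a nonpositive contribution to $G$. By (9)–(11), the region $s>s_1$ contributes at most $Ce^{-s_1}$.

On the strip, a union bound removes the points outside $\mathcal Z$. The cost is bounded by (14) for the points that are not regular. It is $o(1)$ for the atypical pairs, by (9) and Section 2.3. For the remaining points we use (19), noting that $\int_{\rm strip}(1+\bar w)\,d\mathbb M\le Cs_1$.

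By concavity,
$$
1-\exp(-\lambda e^{-s})\le1-\exp(-\Lambda_me^{-s})+(\lambda-\Lambda_m)\kappa,\qquad \kappa=e^{-s}\exp(-\Lambda_me^{-s}).
$$
The functions $\kappa$ and $\Lambda_m\kappa$ are bounded and continuous on the strip. Also
$$
\int_{\mathbb R}\kappa\,ds=\frac1{\Lambda_m},\qquad \int_{\mathbb R}\big[1-\exp(-\Lambda_me^{-s})-1_{\{s\le0\}}\big]ds=\log\Lambda_m+\gamma_E. \tag{20}
$$
So the terms that do not involve $\lambda$ contribute $G_*-1$ in the limit $d\to\infty$, $s_1\to\infty$.

By (17) and (20), each regular $Z$ satisfies
$$
\int_{\rm strip}\lambda_Z\kappa\,d\mathbb M\le e^{-c\Delta(Z)}\,\mathbb E_0\frac{\Lambda_y}{\Lambda_m}+o(1)
=\exp\{-c\Delta(Z)-\beta(1-2\beta v)(y-m)^2\}+o(1),
$$
where $v$ is the variance of $\Psi$ under $\mathbb E_0$.

It remains to check that $2\beta v<1$ in the limit. If $a_0=0$, then $v=0$. If $a_0>0$, we use $0\le\psi'(x)/a\le(x\tanh ax)'$ and (22), which give
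$$
v\le a^{-2}\operatorname{var}\psi\le\operatorname{var}(x\tanh ax)\le\tfrac13-\delta^2<\frac1{2\beta}\qquad\text{at }a=a_0.
$$
Thus $\int_{\rm strip}\lambda\kappa\,d\mathbb M\le n^{-1}\sum_Ze^{-c\mathcal E(Z)}+o(1)$, with $c$ independent of the truncation parameters. Let $d,K,y_0,D_0,s_1$ tend to infinity in this order. $\square$

## 4 Covering the cube by two-level schemes

**Proposition 2.** *Under the conditions of Theorem 2, $\liminf\mathbb EG(\mathbb Z_n)\ge G_*$ for each of Schemes A, B and C.*

In this section probabilities include the randomness of the design. The vertices $Z$ of $\mathcal C_d(\delta_*)$ are regular, with $y(Z)=m+o(1)$. They share the same values of $w_Z$, $\lambda_Z$ and $p_s=\mathbb P(S_Z\ge s\mid A)$.

### 4.1 Schemes A and B on the strip

Taylor's formula and (11) give, in $\mathbb M$-measure on the strip,
$$
\log w_Z=2\beta m\Xi+2\beta^2m^2V/a^2-\beta m^2+o(1).
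$$
In particular $\log w_Z$ is tight, so the atypical pairs are negligible for $\mathbb M$ as well as for $\mathbb M_Z$. By (15), $np_s-\Lambda_me^{-s}\to0$ in measure. For Scheme A it follows that
$$
\mathbb P(M<s\mid A)=\exp(-\Lambda_me^{-s})+o(1)\quad\text{in measure}, \tag{21}
$$
since the left-hand side equals $(1-p_s)^n$.

For Scheme B, fix $X$ and $s$ with $A$ typical and $T,\Psi,\log w_Z,s$ bounded. We compute the factorial moments of the number of $u\ne0$ with $S_{Z_u}\ge s$. Linearly independent indices give independent uniform vertices. So the independent $j$-tuples contribute $(1+o(1))(np_s)^j$.

There are $O(n^i)$ tuples of $j$ distinct nonzero indices that have rank $i<j$. Choose a basis within such a tuple. Some other member $u$ is the sum of at least two basis members.

Apply the tilt (7) to the $i$ basis vertices. The linear part $2\beta\langle X,Z_u\rangle$ of $S_{Z_u}$ is then a sum of independent terms, with mean at most $\sum_\nu|b_\nu|\tanh^2b_\nu$. For $S_{Z_u}\ge s$ it must reach $\sum_\nu b_\nu\tanh b_\nu-O(\sqrt L)$, which exceeds that mean by at least $cL$. By Hoeffding's inequality, this has tilted probability at most $e^{-cL}$.

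Undoing the tilt, the dependent tuples contribute $O(n^ie^{-iL}e^{-cL})=o(1)$. The count is therefore asymptotically Poisson, and (21) holds for Scheme B too.

### 4.2 The lower tail

The region $s>s_1$ contributes a nonnegative amount to $G$. In view of (20) and (21), it remains to bound $\int_{s<-s_1}\mathbb P(M<s\mid A)\,d\mathbb M$. In both schemes, pairwise independence gives $\mathbb P(M<s\mid A)\le1/((n-1)p_s)$.

Put $\Sigma=\sum\xi_iA_i$. Given $A$, the variable $S_Z$ has the law of
$$
a\Sigma-\sum_i\psi(A_i)-L+2\beta m\frac{\Sigma-d\delta}{\sqrt d}-\beta m^2,
$$
which increases with $\Sigma$. Define
$$
J(\alpha)=\sum_iA_i\tanh\alpha A_i,\qquad I(\alpha)=\alpha J(\alpha)-\sum_i\log\cosh\alpha A_i .
$$
On $\Omega$ we have $I'(\alpha)=\alpha J'(\alpha)\asymp L/a$ for $\alpha\in[a/2,2a]$, and $I(a)=L+\sqrt{dV}\,T$. So for $0\le v\le\varepsilon_0L$ there is $\alpha$ in this interval with
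$$
I(\alpha)=L-v,\qquad |\alpha/a-1|\le C(v+\sqrt L|T|)/L .
$$

Tilt the signs by $e^{\alpha\Sigma}$. By the Berry–Esseen inequality, the interval $[J(\alpha)-C/a,J(\alpha)]$ has tilted probability at least $c/\sqrt L$ when $C$ is large. Hence
$$
n\,\mathbb P(\Sigma\ge J(\alpha)-C/a\mid A)\ge ce^v .
$$
Moreover,
$$
aJ(\alpha)-\sum_i\psi(A_i)=I(\alpha)-O(d(\alpha-a)^2),\qquad J(\alpha)-d\delta=\sqrt d\,\Xi+O(d|\alpha-a|).
$$
Therefore $np_s\ge ce^v$ whenever $s\le-C(1+v+T^2+\Psi^2)$. For any fixed $C_1$, this implies
$$
\mathbb P(M<s\mid A)\le C(1+T^4+\Psi^4)/s^2\qquad(-C_1L\le s\le-1).
$$

If $C_1$ is large and $s<-C_1L$, Hoeffding's inequality for a single vertex gives $\mathbb P(M<s\mid A)\le e^{-c|s|}$. This last bound holds for every design on the vertices of $\mathcal C_d(\delta_*)$.

By (11), the integral over $s<-s_1$ is $O(1/s_1)$. This proves Proposition 2 for Schemes A and B.

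### 4.3 Minimum aberration designs

Here $L=O(\log d)$. We show that, outside a set of $A$ of probability $O(d^{-2})$, the conditional distribution functions of $M$ for Schemes A and C differ uniformly by $O(d^{-c})$. This suffices: the region $-C_1L\le s\le s_1$ has $\mathbb M$-measure $O(L)$, and smaller $s$ were treated above.

Let $p=2l+2$ and $\rho_u=d^{-1}\sum_i(-1)^{\langle u,g_i\rangle}$. By Lemma 4, $\sum_{u\ne0}\rho_u^p\le3/4$. Given $A$, the correlation of $\langle X,Z_{u'}\rangle$ and $\langle X,Z_{u'+u}\rangle$ is
$$
\hat\rho_u=\|A\|^{-2}\sum_iA_i^2(-1)^{\langle u,g_i\rangle}.
$$
By Hoeffding's inequality, $\max_u|\hat\rho_u-\rho_u|\le C\sqrt{(\log d)/d}$ with probability $1-O(d^{-2})$. On this event $|\hat\rho_u|\le\bar\rho<1$ for all $u\ne0$, with $\bar\rho$ constant.

We use two published results.

- For a normalized sum of $d$ independent centred vectors in $\mathbb R^n$, with bounded entries and with coordinate variances bounded below, the normal approximation of probabilities of rectangles has error at most $C(d^{-1}\log^7(nd))^{1/6}$ [6, Proposition 2.1].
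- For $n$ jointly normal standard variables with correlations $|r_{ij}|\le\bar\rho<1$, the probability that all are at most $t$ differs from $\Phi(t)^n$ by at most $C(\bar\rho)\sum_{i<j}|r_{ij}|\exp\{-t^2/(1+|r_{ij}|)\}$ [13, Section 4.2].

The first result replaces both schemes by normal vectors. For Scheme A the components are independent.

Take a small $\varepsilon>0$ and let $t\ge t_1=\sqrt{2(1-\varepsilon)\log n}$. In the second result, the indices with $|\hat\rho_u|\le n^{-3\varepsilon}$ contribute $O(n^{-\varepsilon})$. There are $O(n^{3\varepsilon p})$ other indices $u$. They contribute
$$
O\big(n^{1+3\varepsilon p-2(1-\varepsilon)/(1+\bar\rho)}\big)=O(n^{-\varepsilon})
$$
if $\varepsilon$ is small enough. For $t<t_1$, use monotonicity and $\Phi(t_1)^n=O(n^{-\varepsilon})$. This completes the proof of Proposition 2. $\square$

## 5 Quantization error and covering radius

### 5.1 Proofs of Theorems 1–3

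By Propositions 1 and 2, $\sup G(\mathbb Z_n)\to G_*$. Markov's inequality, applied to $\sup G-G(\mathbb Z_n)\ge0$, shows that $G(\mathbb Z_n)\to G_*$ in probability for the three schemes. For quantization, (5) and (6) now give (3) and Theorem 2.

For covering, take $u=q\sigma\sqrt d+t$ with $t$ bounded. The one-term Edgeworth expansion [19, Ch. VI] gives
$$
\mathbb P(U\le u)=1-\gamma+\frac{\phi(q)}{\sigma\sqrt d}\Big[t-(q^2-1)\frac{\mathrm E(\zeta-\mathrm E\zeta)^3}{6\sigma^2}+o(1)\Big].
$$
The expansion is uniform in $a\in[0,a_c]$. Indeed, the summands are uniformly bounded, and the moduli of their characteristic functions are uniformly below one on compact sets not containing zero.

Put $t_*=(q^2-1)B-m^2$. By (5) and (6),
$$
C_d(\mathbb Z_n,r)=1-\gamma+\frac{\phi(q)}{\sigma\sqrt d}\Big[t-t_*+\frac{G(\mathbb Z_n)-G_*}\beta+o(1)\Big].
$$
For $t=t_*-\varepsilon$ and large $d$, no design reaches coverage $1-\gamma$. For $t=t_*+\varepsilon$, the three schemes reach it with probability tending to one. This proves (4) and Theorem 2.

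An efficient sequence of designs satisfies $G(\mathbb Z_n)\ge G_*-o(1)$; for covering, take $r=r_\gamma(\mathbb Z_n)$ in the last display. By Proposition 1, $\mathcal E(Z)\to0$ uniformly after $o(n)$ points are deleted. Theorem 3 now follows from $\delta\sqrt d\to\infty$ and the identities
$$
\|Z\|^2-d\delta_*^2=2\delta\sqrt d\,(y-m)-m^2,\qquad 
\sum_i(z_i^2-\delta_*^2)^2=\Delta(Z)+\frac{(\|Z\|^2-d\delta_*^2)^2}d .
$$
For its last assertion, note that $\sum(|z_i|-\delta_*)^2\le\delta_*^{-2}\sum(z_i^2-\delta_*^2)^2$, and that $\delta_*$ is then bounded below. $\square$

### 5.2 Above the critical rate: proof of Theorem 4

Now let $a>a_c$ be defined by $R=R(a)=\lim d^{-1}\log n$. For any sign vectors $\omega_1,\dots,\omega_n$,
$$
\mathbb E\sum_j\exp\Big\{a\langle X,\omega_j\rangle-\sum_i\psi(A_i)\Big\}=n .
$$
Hence $\max_j\langle X,\omega_j\rangle\le d\delta+o(d)$ with probability tending to one, uniformly in the $\omega_j$. Minimizing over the size of the small cube, we see that both $\theta$ and $r_\gamma^2$ are at least $d(\frac13-\delta^2)-o(d)$ for every two-level design.

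Let $\mathcal D$ be the distortion-rate function of the uniform law on $[-1,1]$. We use three standard facts [3]:

- $\mathcal D$ is convex;
- there are designs with $\min_j\|X-Z_j\|^2\le d\,\mathcal D(R)+o(d)$ with probability tending to one;
- with the infimum on the right taken over probability measures $\pi$ on $\mathbb R$,
$$
\inf_{R'}\,[R'+\beta\mathcal D(R')]=\inf_\pi\mathcal J(\pi),\qquad \mathcal J(\pi)=-\mathbb E\log\int e^{-\beta(X_1-z)^2}\pi(dz).
$$

It suffices to show that $\mathcal D(R)<\frac13-\delta^2$. Reproducing $x$ by $\pm\delta$ with probabilities $e^{\pm ax}/(2\cosh ax)$ shows that the graph of $\mathcal D$ lies on or below the smooth curve $a\mapsto(R,\frac13-\delta^2)$. This curve has slope $-1/\beta$.

Suppose the two met at our value of $a$. Then the tangent to the curve would support $\mathcal D$, so $\inf\mathcal J=R+\beta(\frac13-\delta^2)$. This is the value of $\mathcal J$ at the uniform law on $\pm\delta$. But moving mass $\varepsilon$ from that law to the origin changes $\mathcal J$ by $-\varepsilon(e^{F(a)}-1)+O(\varepsilon^2)$. By Lemma 1(i) this is negative for small $\varepsilon$, a contradiction. $\square$

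## Appendix A: The critical rate

For $v\ge0$ put
$$
\Gamma(v)=\log\mathrm E\,\frac{\cosh(2\beta\sqrt v\,x)}{\cosh ax}-\beta(v-\delta^2).
$$
This function is smooth in $(a^2,v)$. It satisfies $\Gamma(\delta^2)=\Gamma'(\delta^2)=0$ and $\Gamma(0)=F(a)$. The inequality $\Gamma\le0$ is the usual optimality condition of rate-distortion theory [3] for the uniform law on $\pm\delta$.

**Lemma 1.** *(i) There is $a_c>0$ such that $F<0$ on $(0,a_c)$ and $F>0$ on $(a_c,\infty)$. For $0<a<a_c$,*
$$
2\delta^2\Gamma''(\delta^2)=2\beta^2\left(\tfrac13-\delta^2\right)-\beta<0. \tag{22}
$$

*(ii) For each $a_1<a_c$ there is $c>0$ such that*
$$
\Gamma(v)\le\Gamma(v_0)+\Gamma'(v_0)(v-v_0)-c(v-v_0)^2
$$
*whenever $a\le a_1$, $v,v_0\in[0,1]$ and $|v_0-\delta^2|\le c$.*

**Proof.** As a function of $b=2\beta z\in\mathbb R$, $\Gamma(z^2)$ has the same signs and zeros as the even function
$$
\mathcal L(b)=\int_{\mathbb R}e^{bx}k(x)\,dx,\qquad k(x)=\frac{1_{\{|x|\le1\}}}{2\cosh ax}-\sqrt{\beta/\pi}\,e^{-\beta\delta^2-\beta x^2}.
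$$
The number of real zeros of $\mathcal L$, counted with multiplicity, is at most the number of sign changes of $k$ [11]. The function $\mathcal L$ has zeros of order at least two at $\pm a$, and is negative for large $|b|$.

On $[0,1]$, $k$ has the sign of $\beta x^2-\log\cosh ax-\text{const}$, which is strictly convex in $x^2$. So $k$ has at most six sign changes on $\mathbb R$. If $F(a)<0$, the number of positive zeros of $\mathcal L$ is even and at most three. Then $\mathcal L$ is negative except for zeros of order exactly two at $\pm a$.

If $a\delta\le1$, the function $\beta x^2-\log\cosh ax$ is increasing on $[0,1]$, and $k$ has at most four sign changes. The zeros at $\pm a$ are then the only ones, and so $F(a)<0$. The quantity $a\delta$ increases with $a$, and
$$
a\delta=\frac1a\int_0^at\tanh t\,dt\le\frac a2-\frac{\pi^2}{24a}+\Big(1+\frac1{2a}\Big)e^{-2a}.
$$
At $a=2.3$ the right-hand side is below $0.99$. Thus $F<0$ on $(0,2.3]$.

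Put $g=\int_0^a\operatorname{sech}t\,dt$. Differentiation gives
$$
a\,(aF)''=(a\tanh a-2)\Big(\frac12-\frac{a\operatorname{sech}a}g\Big)-(a\operatorname{sech}a)^2\Big(\frac1{g^2}-\frac12\Big).
$$
For $a\ge2.3$, monotonicity gives $a\tanh a\ge2.25$, $a\operatorname{sech}a\le0.46$ and $g\ge1.37$. The right-hand side is then at least $0.04-0.01>0$. So $aF$ is strictly convex on $[2.3,\infty)$, is negative at $2.3$, and tends to infinity. It therefore has exactly one zero $a_c$. The identity in (22) follows by differentiation, and the sign follows from the order of the zero at $a$. This proves (i).

For (ii), the function
$$
\int_0^1(1-t)\,\Gamma''(v_0+t(v-v_0))\,dt
$$
is continuous in $(a,v_0,v)$. We have shown that it is negative when $v_0=\delta^2$ and $0<a<a_c$. It is also negative when $a=0$, because then $\Gamma(v)=\sum_{j\ge1}\log(1+9v/(\pi j)^2)-3v/2$. Compactness finishes the proof. $\square$

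## Appendix B: Auxiliary results

The next lemma is a standard local limit argument; see [23] and [4, Ch. 10].

**Lemma 2.** *Let $\sigma_d\to\infty$, and let $(Y_d/\sigma_d,\Theta_d)$ converge in law to a normal vector $(Y,\Theta)$, where the scalar $Y$ has a density $f_Y$. Suppose that for every $t_0$ and $\vartheta$ there are $c,C$ such that, for large $d$,*
$$
|\mathbb Ee^{\mathrm itY_d+\mathrm i\langle\vartheta,\Theta_d\rangle}|\le Ce^{-c\sigma_d^2t^2}\qquad(|t|\le t_0).
$$
*Let $f(s,\cdot)$ vanish for large $|s|$, and let $f$ be bounded and continuous except at finitely many values of $s$. If $u_d/\sigma_d\to q\in\mathbb R$, then*
$$
\sigma_d\,\mathbb Ef(Y_d-u_d,\Theta_d)\to f_Y(q)\int\mathbb E[f(s,\Theta)\mid Y=q]\,ds .
$$
*If $|u_d|/\sigma_d\to\infty$, the limit is zero.*

**Proof.** Choose a continuous integrable $k>0$ whose Fourier transform has compact support. For the functions $k(s)e^{\mathrm i\omega s+\mathrm i\langle\vartheta,\Theta\rangle}$, the convergence follows from Fourier inversion, the substitution $t\mapsto t/\sigma_d$ and dominated convergence. In the second case, apply also the Riemann–Lebesgue lemma. By Lévy's continuity theorem, the laws of $(Y_d-u_d,\Theta_d)$ multiplied by $\sigma_dk(s)$ converge weakly. Integrate $f/k$ against them. $\square$

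Lemma 3 is a one-sided substitute for Šidák's inequality [22]. It is close to the inequalities for centred sets and functions in [24] and [16], and its centring tilt is the one used by Mulgund [17]. We include a direct proof.

**Lemma 3.** *Let $Y_1,\dots,Y_j$ be jointly normal standard variables. Let $\tau_i\in\mathbb R$ and $t_i=\tau_i+\phi(\tau_i)/\Phi(\tau_i)$. Then*
$$
\mathbb P(Y_i\le t_i\text{ for all }i)\ge\prod_i\Phi(\tau_i).
$$
*In particular, if all $t_i\ge t$, this probability is at least $\exp\{-(1+\varepsilon(t))\sum_i\Phi(-t_i)\}$, where $\varepsilon(t)\to0$ as $t\to\infty$.*

**Proof.** Let $\nu$ denote standard normal measure in any dimension. For a convex set $\mathcal K$ with $0$ in its interior, put
$$
\mathcal H(\mathcal K)=\min_y\int_{\mathcal K}e^{\langle y,x\rangle}d\nu(x).
$$
Then $\mathcal H(\mathcal K)\le\nu(\mathcal K)$, and $\mathcal H=1$ for the whole space. Let $\alpha=\phi(\tau)/\Phi(\tau)$ and $t=\tau+\alpha>0$. By induction and rotation invariance, it suffices to prove $\mathcal H(\mathcal K')\ge\Phi(\tau)\mathcal H(\mathcal K)$ for $\mathcal K'=\mathcal K\cap\{x_1\le t\}$.

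Take the minimizer $y$ for $\mathcal K'$. Let $f(x_1)$ be the $\nu$-integral of $1_{\mathcal K}e^{\langle y,x\rangle}$ over the other coordinates. By Prékopa's theorem $f$ is log-concave, and by minimality $\int_{-\infty}^tvf(v)\,d\nu(v)=0$. The function $f_0(v)=Ce^{\alpha v}$ satisfies the same equation. Choose $C$ so that $f$ and $f_0$ have equal integrals over $(-\infty,t]$.

The set $\{f>f_0\}$ is an interval. Suppose it met $(t,\infty)$. Then $f-f_0$ would change sign at most once on $(-\infty,t]$. Being orthogonal there to $1$ and $v$, it would vanish there almost everywhere. Log-concavity would then give $f\le f_0$ beyond $t$, a contradiction. Thus $f\le f_0$ on $(t,\infty)$, and
$$
\mathcal H(\mathcal K)\le\int f\,d\nu\le\int f_0\,d\nu=\mathcal H(\mathcal K')/\Phi(\tau).
$$
The last assertion follows because $-\log\Phi(\tau)\sim\Phi(-t)$ as $t\to\infty$. $\square$

**Lemma 4.** *Under the conditions of Theorem 2(ii), with $p=2l+2$, every minimum aberration fraction satisfies $\sum_{u\ne0}\rho_u^p\le3/4$ for large $d$.*

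**Proof.** The sum $\sum_u\rho_u^p$ equals $nd^{-p}$ times the number of ordered $p$-tuples of indices whose vectors sum to zero. If there are no words shorter than $p$, this number is $p!\,N_p+O(d^{p/2})$. Here $nd^{-p/2}\to0$ and $\rho_0=1$. By the definition of minimum aberration, it is therefore enough to find one fraction with no words shorter than $p$ and with
$$
p!\,N_p\le(3/2+o(1))\,d^p/n. \tag{23}
$$

For $x\in\mathbb F_{2^j}^*$ put $P_i(x)=(x,x^3,\dots,x^{2i-1})$. We use two classical facts [14].

- Any at most $2i$ distinct vectors $P_i(x)$ are linearly independent over $\mathbb F_2$ (the BCH bound).
- Every nontrivial additive character of $P_i(x)$ has mean $O_i(2^{-j/2})$ over $x$ (the Carlitz–Uchiyama bound [5]).

We build each $g_\nu$ from three independent blocks.

*First block.* Take $d<2^j\le2d$ and use $P_l(x_\nu)$, where $x_1,\dots,x_d$ are random distinct elements of $\mathbb F_{2^j}^*$. This excludes words of length at most $p-2$. By Fourier inversion, $p$ given indices sum to zero in this block with probability at most
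$$
(1+o(1))\,2^{-lj}\big(1+C2^{lj-pj/2}\big)=(1+o(1))\,2^{-lj}.
$$

*Second block.* Here we use the construction of Alon [1] and Alon and Kahale [2]. Fix a large constant $j'$ and split $\mathbb F_{2^{j'}}^*$ into two parts according to the value of $\operatorname{Tr}x^{2p-1}$. Independently for each $\nu$, use $P_{p-1}(x')+P_{p-1}(x'')$, with $x'$ and $x''$ independent and uniform in the two parts.

In a sum of $p-1$ such vectors some field element occurs an odd number of times, because $p-1$ is odd. By the BCH bound the sum is nonzero, so there are no words of length $p-1$. The Carlitz–Uchiyama bound for $P_p$ shows that every nontrivial character of this block has mean $O(2^{-j'})$. Hence $p$ given indices sum to zero with probability at most
$$
2^{-(p-1)j'}\big(1+C2^{-j'}\big)\le\tfrac32\,2^{-(p-1)j'}.
$$

*Third block.* Fill the remaining $k-lj-(p-1)j'$ coordinates with independent uniform bits. Their number is nonnegative because $n/d^l\to\infty$.

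Multiplying the three probabilities gives (23) in expectation, and hence for some outcome. If the $g_\nu$ do not span $\mathbb F_2^k$, replace the space of words by a subspace of dimension $d-k$. This only removes words. $\square$

## References

1. N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.* 1, R12, 1994.
2. N. Alon and N. Kahale. Approximating the independence number via the $\vartheta$-function. *Math. Programming* 80:253–264, 1998.
3. T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
4. L. Breiman. *Probability*. Addison-Wesley, 1968.
5. L. Carlitz and S. Uchiyama. Bounds for exponential sums. *Duke Math. J.* 24:37–41, 1957.
6. V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45:2309–2352, 2017.
7. P. Erdős, L. Few and C. A. Rogers. The amount of overlapping in partial coverings of space by equal spheres. *Mathematika* 11:171–184, 1964.
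8. S. L. Fix. Rate distortion functions for squared error distortion measures. *Proc. 16th Allerton Conference*, 704–711, 1978.
9. A. Fries and W. G. Hunter. Minimum aberration $2^{k-p}$ designs. *Technometrics* 22:601–608, 1980.
10. S. Hoehner and G. Kur. On the optimality of random partial sphere coverings in high dimensions. arXiv:2501.10607.
11. S. Karlin. *Total Positivity*. Stanford University Press, 1968.
12. V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inform. Theory* 58:3309–3338, 2012.
13. M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
14. F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
15. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34:335–343, 1973.
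16. E. Milman, S. Nakamura and H. Tsuji. The Gaussian conjugate Rogers–Shephard inequality. Preprint, 2026.
17. A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
18. J. Noonan and A. Zhigljavsky. Efficient quantization and weak covering of high dimensional cubes. arXiv:2005.07938.
19. V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
20. L. Pronzato and A. Zhigljavsky. Sparse designs via quantization of the uniform measure on high-dimensional hypercubes. arXiv:2611.24507.
21. K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory* 40:1939–1952, 1994.
22. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62:626–633, 1967.
23. C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36:546–551, 1965.
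24. S. J. Szarek and E. Werner. A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.* 68:193–211, 1999.
25. V. Y. F. Tan. Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources. arXiv:2611.13573.
26. A. Zhigljavsky and J. Noonan. Covering of high-dimensional cubes and quantization. arXiv:2002.06118.
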